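\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{openquestion}{Open Question}

\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\near}{\Gamma_{\mathrm{near}}}
\newcommand{\far}{\Gamma_{\mathrm{far}}}

\title{A Short Proof of the Hoberg--Rothvoss Bound\\ for the Discrepancy of Random Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random set system with many more elements than sets can be balanced almost perfectly. Suppose that each of $n$ elements joins each of $m$ sets independently with probability $p \leq \frac12$. Hoberg and Rothvoss proved that if $n \geq Cm^2\log(m)$ and $pm \geq C\log(n)$ for a large constant $C$, then the discrepancy is at most $1$ with probability $1-1/\mathrm{poly}(n)$, where the exponent grows with $C$.

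We give a self-contained proof of this theorem in about a page. We count colorings by a finite Fourier sum in which one term equals $1$, the terms close to it are nonnegative, and the remaining terms are negligible in expectation. The argument needs no Gaussian approximation, local limit theorem or martingale. Its tools are a geometric sum and the inequalities of Cauchy--Schwarz and Markov.
\end{abstract}

\section{Introduction}

Consider sets $S_1,\ldots,S_m \subseteq [n]$, and let $\bm{A} \in \{0,1\}^{m \times n}$ be their \emph{incidence matrix}, so that $A_{kj}=1$ exactly when $j \in S_k$. A \emph{coloring} $\bm{x} \in \{-1,1\}^n$ leaves the set $S_k$ with imbalance $|(\bm{A}\bm{x})_k|$. The \emph{discrepancy} measures how well all sets can be balanced at once:
\[
  \disc(\bm{A}) := \min_{\bm{x} \in \{-1,1\}^n} \|\bm{A}\bm{x}\|_{\infty}.
\]

For $m=n$, Spencer~\cite{Spe85} showed that the discrepancy is $O(\sqrt{n})$. If no element belongs to more than $t$ sets, Beck and Fiala~\cite{BF81} proved the bound $2t-1$ and conjectured $O(\sqrt{t})$. Their conjecture follows from the recent proof of the Koml\'os conjecture by Guo, Fang and Lu~\cite{GFL26}; see also Karingula and Lovett~\cite{KL26}.

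Random set systems with $n \gg m$ do much better than these worst-case bounds. Ezra and Lovett~\cite{EL16} obtained constant discrepancy when every element picks $t$ random sets and $n \gg m^t$. For independent incidences, Hoberg and Rothvoss~\cite{HR19} reached discrepancy $1$ with only polynomially many elements. The value $1$ is optimal as soon as some set has odd size. The purpose of this paper is to give a short proof of their theorem, in the following explicit form.

\begin{theorem}\label{thm:main}
Let $m \geq 1$, $n \geq 2$, $0 < p \leq \frac12$ and $t := pm$. Let $\bm{A} \in \{0,1\}^{m \times n}$ have independent entries with $\Pr[A_{kj}=1]=p$. Then
\begin{equation}\label{eq:main}
  \Pr[\disc(\bm{A}) > 1] \;\leq\; n e^{-2t} + n^m e^{-n/(32m)}.
\end{equation}
In particular, if $n \geq Cm^2\log(m)$ and $t \geq C\log(n)$ for some $C \geq 200$, then $\disc(\bm{A}) \leq 1$ with probability at least $1-2n^{-C}$.
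\end{theorem}

The second assertion is Theorem~1 of~\cite{HR19}, including the arbitrarily large exponent in the failure probability. The omitted cases $n=1$ and $p=0$ are trivial.

Earlier proofs of such results follow one of two routes. The first is Fourier analysis in the style of Kuperberg, Lovett and Peled~\cite{KLP12}, where one compares the distribution of $\bm{A}\bm{x}$ for a random coloring $\bm{x}$ with a Gaussian. It was taken in~\cite{HR19} and, independently, by Franks and Saks~\cite{FS18}. Their local limit theorem allows more general columns, but in the present setting it needs $n = \Omega(m^3\log^2(m))$. The second route is the second moment method. Potukuchi~\cite{Pot18} used it for $p=\frac12$, and Altschuler and Niles-Weed~\cite{AN22} combined it with Stein's method to handle all densities. These two papers reach $n$ of order $m\log(m)$, which we do not, with success probability $1-o(1)$. They depend on sharp estimates for the probability that two given colorings both balance a random set.

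We take the Fourier route, but we never estimate a main term. Two changes to the argument of~\cite{HR19} remove nearly all of its computations.
\begin{itemize}
\item We work modulo $n$, so that the inversion integral becomes a finite sum. The origin alone then contributes $1$, and for the nearby frequencies we only need to know the \emph{sign}. This replaces the Taylor expansions, the covariance bound and the Gaussian integral of~\cite[Sections~3 and~4]{HR19}.
\item For the other frequencies we average the \emph{square} of each cosine factor, for which there is an exact product formula. This formula and Markov's inequality replace the fourth moment calculation, the case distinctions and the martingale bound of~\cite[Section~6]{HR19}.
\end{itemize}

From~\cite{HR19} we keep the product of cosines and the split at radius $\Theta(1/\sqrt{t})$, inside which they already observed that the product is positive. We also use the parity correction from their Section~8, which makes their Section~5 unnecessary. Counting subset sums by a finite exponential sum, and discarding the small frequencies because of their sign, is a device from Croot's work on unit fractions~\cite{Cro03}; see also Bloom~\cite{Blo21}. Passing from $|\cos|$ to $\cos^2$ is a standard step in anti-concentration arguments such as that of Hal\'asz~\cite{Hal77}, and Franks and Saks also control the far frequencies through a second moment of a single column.

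Vectors and matrices are set in bold, $\bm{A}^j$ is the $j$th column of $\bm{A}$, and logarithms are natural.

\section{Overview and Preliminaries}\label{sec:overview}

We first give every set of odd size a new element of its own. In matrix terms, let $\bm{B} \in \{0,1\}^{m \times N}$ arise from $\bm{A}$ by appending the unit column $\bm{e}_k$ for each row $k$ with an odd sum. Every row sum of $\bm{B}$ is even and at most $n+1$. If $\bm{B}\bm{y} = \bm{0}$ for some $\bm{y} \in \{-1,1\}^N$, then $\disc(\bm{A}) \leq 1$, because deleting the new elements changes each imbalance by at most $1$.

To count such vectors $\bm{y}$, we define
\[
  \Gamma := \Big(\tfrac{1}{n}\setZ \cap \big(-\tfrac12,\tfrac12\big]\Big)^m
  \qquad \textrm{and} \qquad
  F(\bm{\theta}) := \prod_{j=1}^N \cos\big(\pi \langle \bm{B}^j,\bm{\theta}\rangle\big).
\]
The grid $\Gamma$ has $n^m$ points.

\begin{lemma}[Counting Formula]\label{lem:count}
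Fix $\bm{A}$ and draw $\bm{y} \in \{-1,1\}^N$ uniformly. Then
\[
  n^m \cdot \Pr_{\bm{y}}[\bm{B}\bm{y} = \bm{0}] = \sum_{\bm{\theta} \in \Gamma} F(\bm{\theta}).
\]
\end{lemma}

\begin{proof}
The row sums of $\bm{B}$ are even, so $\bm{z} := \frac12\bm{B}\bm{y}$ is an integer vector. Summing a geometric series in each coordinate shows that $\sum_{\bm{\theta} \in \Gamma} e^{2\pi i \langle \bm{z},\bm{\theta}\rangle}$ equals $n^m$ if $n$ divides every entry of $\bm{z}$, and equals $0$ otherwise. Since $\|\bm{z}\|_{\infty} \leq \frac{n+1}{2} < n$, the first case occurs exactly when $\bm{z}=\bm{0}$. Now average over $\bm{y}$, using that
\[
  \E_{\bm{y}}\big[e^{2\pi i \langle \bm{z},\bm{\theta}\rangle}\big]
  = \prod_{j=1}^N \E_{y_j}\big[e^{\pi i y_j \langle \bm{B}^j,\bm{\theta}\rangle}\big] = F(\bm{\theta}). \qedhere
\]
\end{proof}

It therefore suffices to show that this sum is positive. From now on the only randomness is that of $\bm{A}$. We split the grid into
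\[
  \near := \Big\{ \bm{\theta} \in \Gamma : \|\bm{\theta}\|_2 \leq \tfrac{1}{4\sqrt{t}} \Big\}
  \qquad \textrm{and} \qquad \far := \Gamma \setminus \near,
\]
and show that under the hypotheses of Hoberg and Rothvoss both of the following are likely:
\begin{enumerate}
\item[(1)] No term from $\near$ is negative. As $F(\bm{0})=1$, these terms add up to at least $1$.
\item[(2)] The absolute values of the terms from $\far$ add up to less than $1$.
\end{enumerate}

\section{The Fourier coefficients near the origin}

\begin{lemma}\label{lem:near}
With probability at least $1-ne^{-2t}$, one has $F(\bm{\theta}) \geq 0$ for all $\bm{\theta} \in \near$.
\end{lemma}

\begin{proof}
For each column, $\E[e^{\|\bm{A}^j\|_1}] = (1+(e-1)p)^m \leq e^{2t}$, so Markov's inequality gives $\Pr[\|\bm{A}^j\|_1 > 4t] \leq e^{-2t}$. Hence with probability at least $1-ne^{-2t}$, every column of $\bm{A}$ has at most $4t$ ones. In that case, for all $\bm{\theta} \in \near$ and $j \in [n]$,
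\[
  |\langle \bm{A}^j,\bm{\theta}\rangle| \leq \|\bm{A}^j\|_2 \cdot \|\bm{\theta}\|_2 \leq 2\sqrt{t} \cdot \frac{1}{4\sqrt{t}} = \frac12.
\]
The appended columns also satisfy $|\langle \bm{e}_k,\bm{\theta}\rangle| = |\theta_k| \leq \frac12$. So every factor of $F(\bm{\theta})$ is nonnegative.
\end{proof}

\section{Bounding the Fourier coefficients far from the origin}

We start with a single column. Allowing a different probability in each row does not change the proof, and we will make use of it in Section~\ref{sec:nonuniform}.

\begin{lemma}\label{lem:column}
Let $\bm{a} \in \{0,1\}^m$ have independent entries with $\Pr[a_k=1] = p_k \leq \frac12$. If $\|\bm{\theta}\|_{\infty} \leq \frac12$ and $0 \leq s \leq \min\{\frac14, \sum_{k} p_k\theta_k^2\}$, then
\[
  \E\big[|\cos(\pi\langle \bm{a},\bm{\theta}\rangle)|\big] \leq e^{-s/2}.
\]
\end{lemma}

\begin{proof}
Since $1-p_k \geq \frac12$ and $|\sin(\pi\theta_k)| \geq 2|\theta_k|$, we have
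\[
  \big|\E[e^{2\pi i a_k\theta_k}]\big|^2 = 1-4p_k(1-p_k)\sin^2(\pi\theta_k) \leq e^{-8p_k\theta_k^2}.
\]
By the identity $\cos^2(u) = \frac12+\frac12\operatorname{Re}(e^{2iu})$ and independence,
\[
  \E\big[\cos^2(\pi\langle \bm{a},\bm{\theta}\rangle)\big]
  = \frac12 + \frac12\operatorname{Re}\prod_{k=1}^m \E[e^{2\pi i a_k\theta_k}]
  \leq \frac{1+e^{-4s}}{2} \leq 1-s \leq e^{-s},
\]
where we used $e^{-u} \leq 1-\frac{u}{2}$ for $0 \leq u \leq 1$. The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:far}
With probability at least $1-n^me^{-n/(32m)}$, one has $\sum_{\bm{\theta} \in \far} |F(\bm{\theta})| < 1$.
\end{lemma}

\begin{proof}
Fix $\bm{\theta} \in \far$. Then $p\|\bm{\theta}\|_2^2 > \frac{p}{16t} = \frac{1}{16m}$, so Lemma~\ref{lem:column} applies to each column of $\bm{A}$ with $s = \frac{1}{16m}$. We bound the factors of the appended columns by $1$ in absolute value. As the columns of $\bm{A}$ are independent,
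\[
  \E\big[|F(\bm{\theta})|\big] \leq \prod_{j=1}^n \E\big[|\cos(\pi\langle \bm{A}^j,\bm{\theta}\rangle)|\big] \leq e^{-n/(32m)}.
\]
Sum over the at most $n^m$ points of $\far$ and apply Markov's inequality.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the events of Lemmas~\ref{lem:near} and~\ref{lem:far} both occur, then
\[
  \sum_{\bm{\theta} \in \Gamma} F(\bm{\theta}) \;\geq\; \underbrace{F(\bm{0})}_{=1} - \underbrace{\sum_{\bm{\theta} \in \far} |F(\bm{\theta})|}_{<1} \;>\; 0.
\]
By Lemma~\ref{lem:count} some $\bm{y} \in \{-1,1\}^N$ satisfies $\bm{B}\bm{y}=\bm{0}$, and so $\disc(\bm{A}) \leq 1$. This proves~\eqref{eq:main}.

Now let $n \geq Cm^2\log(m)$ and $t \geq C\log(n)$ with $C \geq 200$. Then $m \geq 2t \geq 2C\log(n) \geq C$. Moreover $n \geq \frac{C}{3}m^2\log(n)$: for $n \leq m^3$ this follows from $\log(m) \geq \frac13\log(n)$, and for $n > m^3$ it follows from $m \geq C\log(n)$. Thus $\frac{n}{32m} \geq 2m\log(n)$, and the right hand side of~\eqref{eq:main} is at most $n^{1-2C} + n^{-m} \leq 2n^{-C}$.
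\end{proof}

\section{Analysis for unequal probabilities}\label{sec:nonuniform}

Hoberg and Rothvoss also proposed a \emph{semi-random} model, in which an adversary prescribes a separate probability for each incidence. The same proof gives discrepancy at most $1$ in that model, provided that the probabilities are at most $\frac12$ and every set is large in expectation.

\begin{theorem}\label{thm:nonuniform}
Let $n \geq 2$ and $t>0$, and let $\bm{P} \in [0,\frac12]^{m \times n}$ have column sums at most $t$ and row sums at least $r$. Let $\bm{A} \in \{0,1\}^{m \times n}$ have independent entries with $\Pr[A_{kj}=1] = P_{kj}$. Then
\[
  \Pr[\disc(\bm{A}) > 1] \leq ne^{-2t} + n^me^{-r/(32t)}.
\]
\end{theorem}

\begin{proof}
We still have $\E[e^{\|\bm{A}^j\|_1}] = \prod_k (1+(e-1)P_{kj}) \leq e^{2t}$, so Lemma~\ref{lem:near} remains valid. For $\bm{\theta} \in \far$, apply Lemma~\ref{lem:column} to column $j$ with
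\[
  s_j := \frac{1}{16t\|\bm{\theta}\|_2^2}\sum_{k=1}^m P_{kj}\theta_k^2.
\]
This choice is allowed because $16t\|\bm{\theta}\|_2^2 > 1$, and because $P_{kj} \leq t$ gives $s_j \leq \frac{1}{16}$. Since $\sum_j s_j \geq \frac{r}{16t}$, we obtain $\E[|F(\bm{\theta})|] \leq e^{-r/(32t)}$. By Markov's inequality, $\sum_{\bm{\theta} \in \far}|F(\bm{\theta})| < 1$ except with probability $n^me^{-r/(32t)}$, and we conclude as in the proof of~\eqref{eq:main}.
\end{proof}

For example, if $t \geq C\log(n)$ and $r \geq 64\,tm\log(n)$, then the failure probability is at most $n^{1-2C}+n^{-m}$, however much the expected set sizes differ.

\section{Open problems}

The quadratic dependence on $m$ enters in one place: Lemma~\ref{lem:far} weighs $n^m$ frequencies against a saving of $e^{-\Theta(n/m)}$ for each. By~\cite{Pot18,AN22}, far fewer elements suffice.

\begin{openquestion}
Is there a comparably short proof that, in the model of Theorem~\ref{thm:main}, $\disc(\bm{A}) \leq 1$ holds with probability $1-o(1)$ whenever $n \geq Cm\log(m)$?
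\end{openquestion}

Our argument shows that a good coloring exists without exhibiting one. It therefore says nothing about the following question from~\cite{HR19}.

\begin{openquestion}
In the model of Theorem~\ref{thm:main} with $n \geq Cm^2\log(m)$ and $t \geq C\log(n)$, can a coloring of discrepancy at most $1$ be computed in polynomial time with high probability?
\end{openquestion}

\end{document}
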